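# Spectral clustering without an eigengap in the high-dimensional stochastic blockmodel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral clustering looks for communities in a network by running $k$-means on $k$ leading eigenvectors of the normalized graph Laplacian. Rohe, Chatterjee and Yu (2011) bounded its errors under a Stochastic Blockmodel with a growing number of blocks. Their theorem and its later improvements need the informative eigenvalues to stand apart from the noise.

We show that the unmodified algorithm can recover every block when there is no such separation. In the four parameter Stochastic Blockmodel with small blocks, exact recovery holds above, at and below the Kesten–Stigum threshold. With $n$ nodes, the number of blocks can be $n/\mathrm{polylog}(n)$, and the signal-to-noise ratio can be as small as $n^{-1/4+o(1)}$ times the threshold.

Far below the threshold, the empirical eigenvectors are on average nearly orthogonal to the population eigenvectors. The proof therefore replaces convergence of the eigenvectors with an expansion of the projection onto them.

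## 1. Introduction

Communities in large networks tend to be small. Leskovec et al. (2008) found that the best defined ones have about a hundred members, even in networks with millions of nodes. A theory of community detection should therefore cover models with very many small blocks. Such models look hard for spectral methods, because a small block contributes a small eigenvalue, which is easily buried among the eigenvalues created by noise. This paper shows that spectral clustering can find every block even after this has happened.

### 1.1. Spectral clustering

Let $W\in\{0,1\}^{n\times n}$ be the adjacency matrix of an undirected graph, let $D$ be the diagonal matrix of degrees, and put $L=D^{-1/2}WD^{-1/2}$. We study the algorithm of Rohe, Chatterjee and Yu (2011), hereafter RCY.

> 1. Let the columns of $X\in\mathbb R^{n\times k}$ be orthonormal eigenvectors of $L$ for its $k$ eigenvalues of largest absolute value. Break ties arbitrarily.
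> 2. Return a partition of the rows of $X$ into at most $k$ clusters that minimizes the $k$-means objective.

As in RCY, step 2 refers to the global minimum. There is no regularization, sample splitting or refinement.

### 1.2. Statistical estimation

Let $\delta$ be the minimum expected degree, and let $\lambda_k$ be the smallest absolute value of a nonzero eigenvalue of the population Laplacian. Theorem 3.1 of RCY bounds the number of misclustered nodes when
$$\delta>n\sqrt{2/\log n},\qquad n^{-1/2}(\log n)^2=O(\lambda_k^2).\tag{1.1}$$
With equal blocks and fixed edge probabilities, it allows $k=O(n^{1/4}/\log n)$ and gives $o(k^3\log^2n)$ errors. RCY leave open both exact recovery and a decaying probability of edges between blocks.

Much has been proved since. Lei and Rinaldo (2015) allow logarithmic degrees for the adjacency version of the algorithm. Su, Wang and Zhang (2020) prove exact recovery for the algorithm above. With fixed probabilities, they need $k^7\log n/n$ to be small. Abbe et al. (2020) and Deng, Ling and Strohmer (2021) reach the sharp exact recovery threshold for two blocks, and Zhang (2024) finds the error exponent of adjacency spectral clustering. With other clustering steps in place of $k$-means, Mao and Zhang (2023) and Liu, Wang and Wang (2026) obtain exact recovery for growing $k$.

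In sparse models with equal blocks, all these results lie above the Kesten–Stigum threshold $\lambda_k^2\delta=1$. This is the point at which the informative eigenvalues merge with the bulk of the spectrum [Nadakuditi and Newman (2012)]. Our main result, Theorem 3.1, gives exact recovery below it by a power of $n$. To our knowledge, it is the first guarantee for this algorithm below the threshold.

Other methods are known to handle very many blocks. Rohe, Qin and Fan (2014) use a regularized likelihood when $k$ is nearly linear in $n$. Chin et al. (2025) and Carpentier, Giraud and Verzelen (2025) pass the threshold for $k\gg\sqrt n$ by counting paths and other motifs. In the new range treated here, counting common neighbors also works. Our contribution concerns what spectral clustering achieves, and we do not claim a new computational threshold.

Section 2 describes the eigenvectors. Section 3 deduces the clustering results, and Section 4 discusses their limits. The proofs are in the appendices.

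### 1.3. Preliminaries

**Definition 1.** In the *Stochastic Blockmodel*, $\mathscr W=ZBZ^\top$, where the fixed matrix $Z\in\{0,1\}^{n\times k}$ assigns each node to one of $k$ nonempty blocks and $B\in[0,1]^{k\times k}$ is symmetric and of full rank. The $W_{ij}$, $i<j$, are independent Bernoulli$(\mathscr W_{ij})$ variables, and $W_{ii}=0$.

Let $\mathscr D$ be diagonal with $\mathscr D_{ii}=\sum_j\mathscr W_{ij}$. Put $\mathscr L=\mathscr D^{-1/2}\mathscr W\mathscr D^{-1/2}$ and $\delta=\min_i\mathscr D_{ii}$. Node $i$ lies in block $g(i)$. Block $g$ has size $s_g$ and normalized indicator $u_g=\mathbf 1_g/\sqrt{s_g}$. The largest and smallest sizes are $P$ and $s_{\min}$. By Lemma 3.1 of RCY, the projection onto the range of $\mathscr L$ is
$$\Pi=\sum_gu_gu_g^\top .$$

**Definition 2.** The *four parameter model* has $k\ge2$ blocks of size $s$. The edge probability is $p+r$ within blocks and $r$ between blocks, with $p>0$.

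In this model $\delta=d:=nr+sp$. The nonzero eigenvalues of $\mathscr L$ are $1$ and, with multiplicity $k-1$, $\lambda_k=sp/d$. Define
$$\theta=\lambda_k\sqrt d=\frac{sp}{\sqrt d},\qquad \psi=\frac1d+\Big(\frac{s^2}n\Big)^{1/4}.$$
The Kesten–Stigum threshold is $\theta=1$.

Write $\ell=\log n$. Throughout, $n$ exceeds an absolute constant and $\lesssim$ hides an absolute constant. The Euclidean and operator norms are $\|\cdot\|$. The largest absolute entry and the largest absolute row sum are $\|\cdot\|_{\max}$ and $\|\cdot\|_{\rm row}$.

We use Bernstein's inequality in the form given by Tropp (2012). Let $Y_j$ be independent centered matrices with at most $n$ rows and columns, which includes vectors and scalars. Suppose $\|Y_j\|\le b$, and that $\sum\mathbb EY_jY_j^*$ and $\sum\mathbb EY_j^*Y_j$ have norm at most $v$. Then $\|\sum Y_j\|\lesssim\sqrt{vx}+bx$ with probability at least $1-2ne^{-x}$.

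Put $\hat D=\mathscr D^{-1}D$ and $H=\mathscr D^{-1/2}W\mathscr D^{-1/2}$, so that $L=\hat D^{-1/2}H\hat D^{-1/2}$. If $\delta/\ell$ is large enough, Bernstein's inequality gives
$$\|\hat D-I\|+\|H-\mathscr L\|+\|L-\mathscr L\|\lesssim\sqrt{\ell/\delta}\tag{1.2}$$
with probability at least $1-n^{-3}$, as in Chung and Radcliffe (2011). The missing diagonal of $W$ contributes only $O(1/\delta)$.

## 2. The eigenvectors without an eigengap

The $k$-means objective depends on $X$ only through $XX^\top$. This matrix can retain the blocks even when $X$ is far from the population eigenvectors.

**Example.** This heuristic calculation is not used in the proofs. Suppose $\theta<1$. Free probability [Biane (1998)] predicts that an eigenvector of $\sqrt d\,L$ with eigenvalue $E\in(-2,2)$ has mean squared overlap $n^{-1}(1-\theta E+\theta^2)^{-1}$ with $u_g$. Bloemendal et al. (2016) prove a bias of this kind for spiked covariance matrices. The algorithm takes half of its eigenvectors near $E=2$ and half near $E=-2$, so the average overlap should be $n^{-1}(1+3\theta^2+\cdots)$. One eigenvector is too noisy to show this bias, but $XX^\top$ adds up $k$ of them.

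The bias is invisible in operator norm, so we use a weaker norm. For a vector $y$ and a real symmetric matrix $M$, define
$$|y|_\star=\max_i\sqrt{s_{g(i)}}\,|y_i|,\qquad \|M\|_\star=\max\Big\{\max_{|S|\le2P}\|M_{SS}\|,\ \max_g|Mu_g|_\star\Big\}.$$
For equal blocks, $\|M\|_\star\le2s\|M\|_{\max}$.

**Theorem 2.1.** *There are absolute constants $C,c>0$ with the following property. In the four parameter model, suppose*
$$\ell^{C}s\psi\le\theta^2\le\ell^2.\tag{2.1}$$
*With probability at least $1-n^{-2}$, there are numbers $\alpha\ge0$ and $\gamma\ge c\min(\theta^2,1)/s$ such that*
$$\|XX^\top-\alpha I-\gamma\Pi\|_\star\le\gamma/\ell .$$
*If $\theta\to0$, then $\alpha\sim1/s$ and $\gamma\sim3\theta^2/s$.*

Appendices A and B contain the proof. The lower bound in (2.1) is equivalent to
$$sp^2\ge\ell^C\big(1+d\sqrt s\,n^{-1/4}\big).\tag{2.2}$$
It makes two requirements. Nodes in one block must have polylogarithmically many common neighbors, and the graph must not be too dense. Neither is an eigengap condition.

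When $\theta\to0$, the theorem gives $\|\Pi X\|_F^2/k\sim1/s=k/n$. To first order, the span of $X$ is then no closer to the population eigenspace than a uniformly random subspace is.

## 3. The Stochastic Blockmodel

Adding a multiple of the identity to $XX^\top$ changes the objective equally for all partitions into $k$ clusters. The next lemma shows that an error which is small in $\|\cdot\|_\star$ is also harmless. It holds for any block sizes.

**Lemma 3.1.** *If $\|XX^\top-\alpha I-\gamma\Pi\|_\star<\gamma/40$ for some $\alpha\ge0$ and $\gamma>0$, then the partition into blocks is the unique minimizer of the $k$-means objective.*

Well above the threshold, the lemma applies with $\alpha=0$ and $\gamma=1$. This case follows from the leave-one-out method of Abbe et al. (2020).

**Proposition 3.1.** *There is an absolute constant $C$ with the following property. In any Stochastic Blockmodel with*
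$$\lambda_k^2\delta\ge C\ell,\qquad\lambda_k\delta\ge C\ell\sqrt{P/s_{\min}},$$
*spectral clustering returns the blocks exactly with probability at least $1-n^{-2}$.*

Since $P/s_{\min}\le n$, both conditions follow from (1.1). Under the hypotheses of RCY, there are therefore eventually no errors at all. Our main theorem joins this case to Theorem 2.1.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. In the four parameter model, suppose*
$$\lambda_k^2\,d\ \ge\ \min\Big\{C\log n,\ \ (\log n)^C\Big(\frac sd+\frac{s^{3/2}}{n^{1/4}}\Big)\Big\}.$$
*Then spectral clustering returns the blocks exactly with probability at least $1-n^{-2}$.*

Appendix C proves these three statements. Along a sequence of such models, the Borel–Cantelli lemma shows that almost surely there are no errors for large $n$.

**Example.** Fix $p$, and let $s$ be a sufficiently large power of $\log n$, so that $k=n/\mathrm{polylog}(n)$. By (2.2), recovery is exact for every $r$ with $d\le n^{1/4}$. The Kesten–Stigum threshold is crossed at the polylogarithmic degree $d=s^2p^2$. At $d=n^{1/4}$, we have $\lambda_k^2d=n^{-1/4+o(1)}$.

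**Example.** Fix $p$, and let $s\asymp n^a$ and $d\asymp n^b$ with $0<a<1/6$. Staying above the threshold requires $b\le2a$. Theorem 3.1 allows every $b<1/4+a/2$. Thus spectral clustering passes the threshold by a power of $n$ whenever $k\asymp n^{1-a}$ with such an $a$.

## 4. Discussion

Analyses of spectral clustering usually show first that the eigenvectors converge, and then that $k$-means tolerates the remaining error. With many small blocks, convergence is unnecessary. The eigenvectors at the edges of the bulk share a slight bias towards the blocks, and $k$-means detects it.

Below the threshold, our result covers only the four parameter model. The exponent $1/4$ in $\psi$ comes from the smoothing in Appendix B, and we do not claim that it is optimal. It remains open whether the same phenomenon occurs for all $k\gg\sqrt n$, and whether local $k$-means heuristics find the minimizer.

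## Appendix A: The resolvent of the graph Laplacian

This appendix proves a local law in the spirit of Erdős et al. (2013). Huang and Landon (2020) handled a related dependence between edges and degrees. The induction by halving the imaginary part follows Bauerschmidt, Knowles and Yau (2017).

Assume (2.1), and put
$$\sigma^2=s\psi/\theta^2\le\ell^{-C},\qquad\eta_*=\psi/s .$$
In Appendices A and B, $x\prec y$ or $x=O_\prec(y)$ means $|x|\le\ell^cy$ for an absolute $c$ that does not depend on $C$. We write $x\ll y$ if $x\prec\sigma^cy$ for some absolute $c>0$. The constant $C$ is chosen last, so $x\ll y$ implies $|x|\le y/\ell$. We use the following consequences of the definitions repeatedly:
$$\theta\prec1,\quad s\psi=\sigma^2\theta^2,\quad \frac1{\sqrt d}\le\frac{\sigma\theta}{\sqrt s},\quad s\ge sp^2=\frac{d\psi}{\sigma^2}\ge\sigma^{-2},\quad \frac1{\eta_*}\le\sqrt n\,\psi .$$
Also $d\le s/\psi$, $n\ge s^2/\psi^4$ and $r\le d/n$. Hence $s^2r\le1$, $nr^2\le1$, $r\le p$ and $k\ge\sqrt n$.

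Choose $j_0\lesssim\ell$ with $2^{j_0}\eta_*\in[1,2)$. A *subgraph* is obtained by deleting at most $2j_0+4$ blocks. It has its own $W,D,L,\Pi$ and $\hat D=D/d$, with the number $d$ unchanged. The spectral parameter is $z=E+\mathrm i\eta$. Here $\eta=2^j\eta_*$ with $0\le j\le j_0$, and $E$ lies in a grid of $[-2\ell,2\ell]$ of mesh $n^{-c}$, for a large constant $c$.

We apply concentration inequalities $\exp(O(\ell^2))$ times in total, each with $x=\ell^3$. They hold simultaneously with probability at least $1-n^{-3}$, and we work on this event.

One of them concerns quadratic forms. Let $\xi$ have at most $n^2$ independent centered entries, bounded by one and with variances at most $r$. If $K$ is deterministic, real and symmetric with zero diagonal and rows $K_a$, then
$$\xi^\top K\xi\prec\|K\|_{\max}+\sqrt r\max_a\|K_a\|+r\|K\|_F.\tag{A.1}$$
To see this, put $\zeta_a=\sum_{b<a}K_{ab}\xi_b$. Bernstein's inequality gives
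$$\|\zeta\|_{\max}\prec\|K\|_{\max}+\sqrt r\max_a\|K_a\|,\qquad\|\zeta\|\prec\max_a\|K_a\|+\sqrt r\|K\|_F .$$
Stop the martingale $\sum_a\xi_a\zeta_a$ before its predictable coefficients violate either bound. Now apply the martingale form of Bernstein's inequality [Freedman (1975)], in which $v$ bounds the sum of conditional variances.

Define $A=\sqrt d\,L$ and $N=A-\theta\Pi$. Below, $T$ is a union of one or two blocks, and the columns of $U$ are the corresponding $u_g$, restricted to $T$.

**Lemma A.1.** *In every subgraph, $\|\hat D-I\|\prec d^{-1/2}$, any two blocks are joined by $O_\prec(1)$ edges, and each node of $T$ has $O_\prec(sp)$ neighbors in $T$. Moreover,*
$$\|N_{TT}\|_{\max}+\|U^\top N_{TT}U\|\prec d^{-1/2},\qquad\|N_{TT}\|_{\rm row}\prec\theta,$$
$$\|N_{TT}\|^2\prec\theta/\sqrt d,\qquad\|N_{TT}U\|_{\max}\prec\sqrt{p/d}.$$
*In the whole graph, $n^{-1}\operatorname{tr}\hat D^{-1}=1+O_\prec(1/d)$ and $\|N\|_\star\prec\sigma\theta$.*

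**Proof.** The first sentence follows from Bernstein's inequality, since expected degrees in a subgraph are $d-O(\ell)$.

Let $W^\circ$ be the block diagonal part of $W-\mathbb EW$. The entries of $A-W/\sqrt d$ are $O_\prec(W_{ij}/d)$, so
$$\|N_{TT}-W^\circ_{TT}/\sqrt d\|_{\rm row}\prec sp/d+(1+sr+p)/\sqrt d\prec d^{-1/2}.$$
Bernstein's inequality gives $\|W^\circ\|+\|W^\circ\mathbf 1_g\|_{\max}\prec\sqrt{sp}$, $\|W^\circ\|_{\rm row}\prec sp$ and $\mathbf 1_g^\top W^\circ\mathbf 1_g\prec s$. The displayed bounds follow, because $sp/d=\theta/\sqrt d$.

For the trace, use $\hat D^{-1}=2I-\hat D+O_\prec(1/d)$ and concentration of the total number of edges.

Finally, let $W^\times$ contain the edges between blocks. As $nr^2\le1$, two nodes have $O_\prec(1)$ common neighbors in $W^\times$. So $\|W^\times_{SS}\|^2\le\|(W^\times_{SS})^2\|_{\rm row}\prec s$ whenever $|S|\le2s$. With the displayed bounds, this gives $\|N\|_\star\prec\sqrt{s/d}\le\sigma\theta$. ∎

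For each subgraph, define
$$G=(W/\sqrt d-z\hat D)^{-1},\qquad R=(A-z)^{-1}=\hat D^{1/2}G\hat D^{1/2}.$$
Let $m$ be the average diagonal entry of $G$, and put
$$w=z+m,\qquad\rho=\operatorname{Im}w\ge\eta,\qquad\mu=|\theta-w|^{-1},\qquad f=\frac1{\theta-w}+\frac1w .$$
Imaginary parts are taken entrywise. We have $\|G\|\le2/\eta$ and $\operatorname{Im}G=\eta G\hat DG^*\succeq(\eta/2)GG^*$.

We need errors whose imaginary parts are small relative to $\rho$. For each norm, define its *weighted* version
$$\|M\|_\rho=\|M\|+\|\operatorname{Im}M\|/\rho .$$
Since $\operatorname{Im}(M_1M_2)=(\operatorname{Im}M_1)M_2+\overline{M_1}\operatorname{Im}M_2$, weighted norms obey the same product inequalities as unweighted ones. In particular, they can be used in Neumann series.

Put $\Gamma=\max_{a,b}|G_{ab}|_\rho$. Let $|\cdot|_\bullet$ stand for either $|\cdot|$ or $|\cdot|_\rho$, and put $\Lambda_\bullet=\max_a|G_{aa}-m|_\bullet$. Primes refer to the subgraph left after also deleting $T$. For $i\in T$, let $\phi_i\prec\theta/\sqrt d$ be the fraction of its neighbors that lie in $T$.

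**Lemma A.2.** *If $\Gamma'\le\ell$, then $|m-m'|_{\rho'}\prec\psi$, so $\rho'\sim\rho$. Moreover, $R_{TT}=(A_{TT}-w-F)^{-1}$ for a complex symmetric $F$ with*
$$\Big|\sum_{j\in S}F_{ij}\Big|_\rho\prec\sqrt{|S|}\,\psi,\qquad|F_{ii}+\phi_im|_\bullet\prec\psi+\Lambda'_\bullet/\sqrt d .$$
*Here $S=\{j\}$ with $j\ne i$, or $S=g\setminus\{i\}$ for a block $g\subset T$.*

**Proof.** For $i\in T$, write $h_i=(W_{ai})_{a\notin T}/\sqrt d=(r\mathbf 1+\xi_i)/\sqrt d$, and put $h_S=\sum_{j\in S}h_j$. These vectors are independent of the primed graph, on which we condition. Let $J$ be diagonal, with $J_{aa}$ the number of neighbors in $T$ of a node $a\notin T$. The Schur complement formula gives the stated form of $R_{TT}$, with
$$F_{ij}=\frac{h_i^\top\tilde Gh_j}{(\hat D_{ii}\hat D_{jj})^{1/2}}-m1_{\{i=j\}},\qquad\tilde G=(G'^{-1}-zJ/d)^{-1}.\tag{A.2}$$

*Step 1: bounds on $G'$.* Let $K$ be $\operatorname{Re}G'$ or $\operatorname{Im}G'/\rho'$. Since $\rho'\prec1$, bounds for both choices give weighted bounds for $G'$. From $(\operatorname{Im}G')^2\preceq(2/\eta)\operatorname{Im}G'$ and $\rho'\ge\eta$,
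$$\|K\|_{\max}\prec1,\qquad\max_a\|K_a\|\prec\eta^{-1}\le\sqrt n\,\psi,\qquad\|K\|\prec\eta^{-2}\le n\psi^2 .$$
The identity $W'\mathbf 1=D'\mathbf 1$ gives $G'\hat D'\mathbf 1=(\sqrt d-z)^{-1}\mathbf 1$. Thus $K\mathbf 1=c_K\mathbf 1+Kv$, where $c_K\prec d^{-1/2}$ and $v=\mathbf 1-\hat D'\mathbf 1$ has entries $O_\prec(d^{-1/2})$. Using this identity twice for the last bound, we get
$$\|K\mathbf 1\|_{\max}\prec\frac{n\psi}{\sqrt d},\qquad\|K\mathbf 1\|\prec n\psi^2\sqrt{\frac nd},\qquad\mathbf 1^\top K\mathbf 1\prec\frac n{\sqrt d}+\frac{n^2\psi^2}d\prec\frac{n^2\psi^2}d .$$

*Step 2: forms in $G'$.* Step 1 and Bernstein's inequality give
$$r^2|\mathbf 1^\top K\mathbf 1|+r|\mathbf 1^\top K\xi_j|\prec d\psi^2+\sqrt d\,\psi\prec d\psi/\sqrt s .$$
For $i\notin S$, apply (A.1) to the concatenated vectors $\xi_j$. It gives $\xi_i^\top K\sum_{j\in S}\xi_j\prec\sqrt{|S|}\,d\psi$. Therefore
$$|h_i^\top G'h_S|_{\rho'}\prec\sqrt{|S|}\,\psi .\tag{A.3}$$
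In the same way, $\sum_{a\ne b}W_{ai}W_{bi}K_{ab}\prec d\psi$. Here removing the diagonal of $K$ changes the terms involving $r\mathbf 1$ by $O_\prec(nr^2+r\sqrt d)=O_\prec(1)$. Since $\sum_a(G'_{aa}-m')=0$, it follows that
$$h_i^\top G'h_i=(1-\phi_i)\hat D_{ii}m'+\frac1d\sum_a\xi_{ai}(G'_{aa}-m')+O_\prec(\psi),\tag{A.4}$$
with a weighted error. In either norm, the middle term is $O_\prec(\Lambda_\bullet'/\sqrt d)$.

*Step 3: replacing $G'$ by $\tilde G$.* Bernstein's inequality gives $\|KJ\|_{\rm row}\prec srn\psi+1\prec sd\psi$. This bounds the spectral radius of $KJ$, which equals $\|J^{1/2}KJ^{1/2}\|$. As $s\psi\ll1$, the inverse in
$$\tilde G-G'=\frac zdG'J^{1/2}\Big(I-\frac zdJ^{1/2}G'J^{1/2}\Big)^{-1}J^{1/2}G'\tag{A.5}$$
has bounded weighted norm.

We claim that $\|J^{1/2}Kh_S\|^2\prec|S|d\psi$ for singletons and for the sets in the lemma. Split $Kh_S=\bar x+\tilde x$, where $\bar x=|S|rK\mathbf 1/\sqrt d$. This vector is independent of $J$, so
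$$\|J^{1/2}\bar x\|^2\prec sr\|\bar x\|^2+\|\bar x\|_{\max}^2\prec s^3d\psi^4+s^2\psi^2\prec d\psi .$$
For the centered part, Bernstein's inequality gives
$$\|\tilde x\|_{\max}^2\prec|S|\psi^2+1/d\prec\psi,\qquad\|\tilde x\|^2\prec|S|n\psi^2 .$$
In $\sum_aJ_{aa}\tilde x_a^2$, the $O(|S|d)$ edges leaving $S$ contribute $O_\prec(|S|d\psi)$. The edges leaving $T\setminus S$ are independent of $\tilde x$, and contribute $O_\prec(sr|S|n\psi^2+\psi)=O_\prec(|S|d\psi)$. This proves the claim. By (A.5),
$$|h_i^\top(\tilde G-G')h_S|_{\rho'}\prec\sqrt{|S|}\,\psi,\tag{A.6}$$
also when $S=\{i\}$.

*Step 4: traces.* The difference between $G$ and $\tilde G$, padded with zeros, has rank at most $2s$ and norm at most $4/\eta$. By (A.5),
$$\operatorname{tr}(\tilde G-G')\prec d^{-1}\operatorname{tr}(J)\max_a\|G'_a\|^2\prec s/\eta .$$
Hence $m-m'\prec s/(n\eta)$, and $|m-m'|_{\rho'}\prec s\psi^2\prec\psi$.

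Now insert (A.3), (A.4) and (A.6) in (A.2). The factors $\hat D_{jj}^{-1/2}$ change a sum over $S$ by $O_\prec(|S|\psi/\sqrt d)=O_\prec(\sqrt{|S|}\psi)$. ∎

**Lemma A.3.** *If $\Gamma'\le\ell$ for every $T$, then $|w|\ge1/3$, $\mu\le3\sqrt s$ and $\Gamma\le25$.*

**Proof.** In this proof, bounds written with $\prec$, $O_\prec$ or $\ll$ refer to weighted norms. Lemma A.2 gives $F_{ii}\prec\chi:=\psi+d^{-1/2}$ and $\|F\|_{\rm row}\prec s\psi+\chi\ll1$. Put $V=N_{TT}-F$. Then $\|V\|\ll1$ and
$$R_{TT}^{-1}=\theta UU^\top+V-w .$$

*Step 1: the size of $w$.* For a single block $g$,
$$\operatorname{Im}R_{gg}=R_{gg}(\rho+\operatorname{Im}F)R_{gg}^*\succeq(\rho/2)R_{gg}R_{gg}^* .$$
The average diagonal entry of $\operatorname{Im}R$ is at most $2\rho$. So some block $g_0$ has
$$\|R_{g_0g_0}\|_F^2\le4s .\tag{A.7}$$
On $u_{g_0}^\perp$, the inverse of $R_{g_0g_0}$ has norm at most $|w|+o(1)$. Thus $(s-1)(|w|+o(1))^{-2}\le4s$. It follows that $|w|\ge1/2-o(1)$ and $|1/w|_\rho\le12$.

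*Step 2: the inverse without the signal.* Let $R_1=(N_{TT}-w)^{-1}$ and $R_2=(V-w)^{-1}$. Both have bounded weighted operator norm, and
$$R_1=-I/w-N_{TT}/w^2+N_{TT}R_1N_{TT}/w^2 .\tag{A.8}$$
Lemma A.1 gives
$$\|R_1+I/w\|_{\max}\prec d^{-1/2},\qquad\|R_1\|_{\rm row}\prec1+\theta+\theta\sqrt{s/d}\prec1 .$$
From $R_2=R_1+R_1FR_2$ we obtain first $\|R_2\|_{\rm row}\prec1$, and then $\|R_2+I/w\|_{\max}\prec\chi$. Split $F$ into its diagonal and off-diagonal parts, and use $\chi^2\prec\psi$. Entrywise,
$$R_2=R_1+w^{-2}\operatorname{diag}(F)+O_\prec(\psi).\tag{A.9}$$

*Step 3: adding the signal.* Put $Y=-R_2VU$, so that $R_2U=-(U+Y)/w$. Lemmas A.1 and A.2 give
$$\|VU\|_{\max}+\|Y\|_{\max}\prec\kappa:=\sqrt{p/d}+\psi,\qquad\kappa+s\kappa^2\prec\sigma\theta/\sqrt s .$$
Since $R_2$ is symmetric, $U^\top Y=w^{-1}(U+Y)^\top VU$. Therefore
$$\|U^\top Y\|+\|Y^\top Y\|\prec d^{-1/2}+\sqrt s\,\psi+s\kappa^2\prec\sigma\theta/\sqrt s .\tag{A.10}$$
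Direct multiplication gives $R_{TT}^{-1}(U+Y)=U\Theta$, where $\Theta=(\theta-w)I+\theta U^\top Y$. As $U+Y$ has full rank, $\Theta$ is invertible. Thus
$$R_{TT}U=(U+Y)\Theta^{-1},\qquad R_{TT}=R_2+\Psi,\qquad\Psi:=\frac\theta w(U+Y)\Theta^{-1}(U+Y)^\top .\tag{A.11}$$
For $T=g_0$, (A.7) and (A.11) give $|\Theta|\ge(1-o(1))/(2\sqrt s)$. By (A.10), $\mu\le(2+o(1))\sqrt s$.

The number $\mu$ does not depend on $T$. So for every $T$, (A.10) now gives $\|\Theta^{-1}\|\le2\mu$ and $\|\operatorname{Im}\Theta^{-1}\|\lesssim\mu^2\rho$. Apply the product rule for imaginary parts to
$$\Theta^{-1}-(\theta-w)^{-1}I=-\Theta^{-1}(\theta U^\top Y)(\theta-w)^{-1}.$$
The result is $O_\prec\big((\mu^2+\mu^3)\sigma\theta^2/\sqrt s\big)=O_\prec\big(\sigma\theta^2(1+\mu^2)\big)$. Since $f=\theta/(w(\theta-w))$, this and the bound on $\|Y\|_{\max}$ give
$$\|\Psi-fUU^\top\|_{\max}\prec\sigma\theta^2(1+\mu^2)/s .\tag{A.12}$$
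Every pair of nodes lies in some $T$. Hence $|R_{ab}|_\rho\le12+|f|_\rho/s+o(1)\le21+o(1)$, and $\Gamma\le25$. ∎

Let $\nu$ be the average of the spectral measures of $A$ at the vectors $u_g$. Its Stieltjes transform is $m_\nu=k^{-1}\sum_gu_g^\top Ru_g$.

**Lemma A.4.** *The following hold for the whole graph and all $|E|\le2\ell$. For each $\eta=2^j\eta_*$ with $0\le j\le j_0$, $\|R\|_{\max}\lesssim1$. At $\eta=\eta_*$, we have $1/3\le|w|\prec1$, $\mu\le3\sqrt s$ and*
$$\|\operatorname{Im}(R+I/w+N/w^2-f\Pi)\|_\star\prec\sigma\theta^2(1+\mu^2)\rho .\tag{A.13}$$
*Also at $\eta=\eta_*$, the number $q=1+wm$ satisfies*
$$|q|_\rho\prec\theta\Big(s^{-3/4}+\frac{\mu^2}s\Big),\qquad q=\frac{\theta m_\nu}s+O_\prec(s^{-3/4}),\qquad m_\nu=\frac{1+o(1)}{\theta-w}.\tag{A.14}$$
*The errors in the last two formulas are unweighted.*

**Proof.** *Step 1: induction on the scale.* By the spectral theorem, $\operatorname{Im}G_{aa}$ and $\rho$ change by at most a factor of two between heights $\eta/2$ and $\eta$. Also $|\partial_\eta G_{ab}|\le\max_c\operatorname{Im}G_{cc}/\eta$ and $|\operatorname{Im}G_{ab}|\le\max_c\operatorname{Im}G_{cc}$. Thus halving $\eta$ multiplies $\Gamma$ by at most seven.

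We claim that $\Gamma\le25$ at height $2^j\eta_*$ whenever at most $2j+2$ blocks are deleted. For $j=j_0$ this follows from $\|G\|\le2$ and $\rho\ge1$. The claim for $j+1$ gives $\Gamma'\le175\le\ell$ at height $2^j\eta_*$. Lemma A.3 then gives the claim for $j$. No constants accumulate in this induction.

From now on, $\eta=\eta_*$. Lemma A.3 and the formulas in its proof apply whenever at most two blocks are deleted.

*Step 2: the diagonal.* Let $T$ be the block of node $a$. Then
$$N_{aa}=-\theta/s,\qquad(N_{TT}^2)_{aa}=\phi_a+O_\prec(\theta/s),\qquad\|N_{TT}\|^3\prec\theta s^{-3/4}.$$
Expand (A.8) once more, and use (A.9), (A.11) and Lemma A.2. The terms containing $\phi_a$ add up to $-\phi_a(m+1/w)/w^2$. Hence
$$|R_{aa}+1/w-\Psi_{aa}|_\bullet\prec\theta s^{-3/4}+\big(\Lambda'_\bullet+|m+1/w|_\bullet\big)/\sqrt d .\tag{A.15}$$
Put $e_\bullet=\theta(s^{-3/4}+\mu/s)$ for the unweighted norm and $e_\bullet=\theta(s^{-3/4}+\mu^2/s)$ for the weighted norm. Then $|\Psi_{aa}|_\bullet\prec e_\bullet\prec\theta$.

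First bound the bracket in (A.15) by $O_\prec(1)$. This gives $|G_{aa}+1/w|_\bullet\prec e_\bullet+d^{-1/2}$, and so
$$\Lambda_\bullet+|m+1/w|_\bullet\prec e_\bullet+d^{-1/2}.\tag{A.16}$$
This holds for the whole graph and after deleting any one $T$. Since $w-w'\prec\psi\ll s^{-1/2}$, we have $\mu'\sim\mu$ and $e'_\bullet\sim e_\bullet$.

For the whole graph, insert (A.16) in (A.15), divide by $\hat D_{aa}$, and average. Lemma A.1 and $1/d\prec\theta/s$ give
$$\Big|m+1/w-n^{-1}\sum_a\Psi_{aa}\Big|_\bullet\prec\theta s^{-3/4}+e_\bullet/\sqrt d .$$
The weighted version proves the first part of (A.14).

In the unweighted version, $e_\bullet/\sqrt d\prec1/s$. By (A.10) and (A.11),
$$w\sum_{a\in g}\Psi_{aa}-\theta u_g^\top Ru_g=\theta\,Y^\top(u_g+Y)/\Theta\prec1 .$$
This proves the second part. The third follows from $u_g^\top Ru_g=(1+u_g^\top Y)/\Theta$ and (A.10).

*Step 3: the matrix bound.* Norms in this step are weighted. Consider the matrix inside the imaginary part in (A.13). By (A.9), (A.11) and (A.12), its restriction to $T$ is
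$$w^{-2}\{N_{TT}R_1N_{TT}+\operatorname{diag}(F)\}$$
plus a matrix with entries $O_\prec(\sigma\theta^2(1+\mu^2)/s)$. Entries of this size are acceptable, because $\|\cdot\|_\star\le2s\|\cdot\|_{\max}$.

For a diagonal block, take $T=g$. By (A.16), $\Lambda'_\rho\prec\theta$, so $F_{ii}\prec\psi+\theta/\sqrt d\prec\sigma\theta^2$. Also
$$\|N_{TT}R_1N_{TT}\|\prec\sigma\theta^2,\qquad\sqrt s\,\|N_{TT}R_1N_{TT}u_g\|_{\max}\prec\theta\sqrt{sp/d}\le\sigma\theta^2 .$$

For $i$ and $j$ in different blocks, let $T$ be the union of these blocks. Let $N^\times$ be the part of $N_{TT}$ between them, and put $R_0=(N_{TT}-N^\times-w)^{-1}$. Then $R_1=R_0-R_0N^\times R_1$, and $R_0$ is block diagonal. Both $R_0$ and $R_1$ equal $-I/w+O_\prec(d^{-1/2})$ entrywise. The matrix $N^\times$ has $O_\prec(1)$ nonzero entries, each $O_\prec(d^{-1/2})$. So $(R_1)_{ij}+N_{ij}/w^2\prec1/d\le\sigma\theta^2/s$, which is again acceptable. This proves (A.13).

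Finally, the quantities involved are $n^{O(1)}$-Lipschitz in $E$, and the error bounds are at least $n^{-O(1)}$. The estimates therefore extend from the grid to the whole interval. ∎

## Appendix B: Proof of Theorem 2.1

Work on the events of (1.2) and Appendix A, and take $\eta=\eta_*$. Note that $\sqrt\eta=\sigma\theta/s$.

*Step 1: from the resolvent to the projection.* The largest eigenvalue of $A$ is $\sqrt d$. Its unit eigenvector is proportional to $D^{1/2}\mathbf 1$ and has entries $O(n^{-1/2})$. By (1.2), the other eigenvalues have absolute value at most $2\ell-1$. Let $t$ be the $k$th largest absolute eigenvalue, and put
$$\mathcal I=\{E:t\le|E|\le2\ell\},\qquad\varphi(x)=\frac1\pi\int_{\mathcal I}\operatorname{Im}\frac1{x-E-\mathrm i\eta}\,dE .$$
Each eigenvector has weight zero or one in $XX^\top$. If its eigenvalue is $x\ne\sqrt d$, this weight differs from $\varphi(x)$ by at most a constant times
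$$\eta+\frac\eta{\eta+\big||x|-t\big|}\lesssim\eta+\eta\sum_\pm\sum_{j=0}^{j_0}\operatorname{Im}\frac1{x\mp t-\mathrm i2^j\eta}.$$
The Cauchy–Schwarz inequality and the first bound in Lemma A.4 give
$$\|XX^\top-\varphi(A)\|_{\max}\prec\eta .\tag{B.1}$$

Let $\omega$ be the measure $\rho\,dE/\pi$ on $\mathcal I$. Since $n^{-1}\operatorname{tr}\operatorname{Im}R\sim\rho-\eta$, taking traces in (B.1) gives $\omega(\mathcal I)\sim1/s$. Integrating (A.13) yields
$$XX^\top=\alpha I+\beta N+\gamma\Pi+\mathcal E,\qquad\|\mathcal E\|_\star\prec\sigma\theta^2(1/s+|\gamma|),\tag{B.2}$$
where
$$\alpha=\int\frac{d\omega}{|w|^2},\qquad\beta=\int\frac{2\operatorname{Re}w}{|w|^4}\,d\omega,\qquad\gamma=\int\mu^2\,d\omega-\alpha .$$
Here $0\le\alpha\le10/s$ and $|\beta|\lesssim1/s$. As $\|N\|_\star\prec\sigma\theta$, the bound in the theorem will follow from
$$\gamma\gtrsim\min(\theta^2,1)/s,\qquad|\beta|\lesssim\min(\theta,1)/s .\tag{B.3}$$

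If $\theta\le1/10$, then $\mu^2<19$ everywhere. So if $\int\mu^2d\omega>20/s$, then $\theta>1/10$ and (B.3) holds. For the rest of the proof, assume
$$\int\mu^2\,d\omega\le20/s .\tag{B.4}$$

*Step 2: a scalar equation.* The definition of $q$ gives $(w-z/2)^2=z^2/4-1+q$. Write $w-z/2=x+\mathrm iy$, so that $y=\rho-\eta/2\in[\rho/2,\rho]$. Then
$$y^2=1-E^2/4-\operatorname{Re}q+x^2+\eta^2/4,\qquad2xy=E\eta/2+\operatorname{Im}q .\tag{B.5}$$
By (A.14), $q\prec s^{-1/2}$, so $q=o(1)$. In particular, $w=\pm1+o(1)$ whenever $E=\pm2+o(1)$.

Call $E$ *regular* if $\mu^2\le s^{1/4}$. If $\theta\le1/10$, every point is regular. For any $\theta$, every $E\le0$ is regular. Indeed, $\mu>6$ forces $|\theta-w|<|w|/2$ and $|\arg w|\le\pi/6$. Then $E=\operatorname{Re}(w+1/w)+o(1)\ge\sqrt3-o(1)$.

At a regular point, $|q|_\rho\prec\theta s^{-3/4}$. If also $\rho\ge\sqrt\eta$, the second equation in (B.5) gives
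$$x\prec\sqrt\eta+\theta s^{-3/4}.\tag{B.6}$$
The first equation then shows that, for some $e\prec\theta s^{-3/4}$, every regular point satisfies
$$\sqrt{(1-E^2/4-e)_+}\le\rho\le\sqrt{(1-E^2/4+e)_+}+\sqrt\eta .\tag{B.7}$$
Integrate the lower bound over the negative half of $\mathcal I$. Since $\omega(\mathcal I)\sim1/s$ and $e\ll s^{-2/3}$, we get $(2-t)_+\lesssim s^{-2/3}$.

*Step 3: comparison with the semicircle.* Put $\rho_0(E)=\sqrt{(1-E^2/4)_+}$. We claim that
$$\int_{\mathcal I}|\rho-\rho_0|\,dE\ll\theta/s .\tag{B.8}$$
By (B.7), the regular points contribute at most a constant times
$$e\sqrt{(2-t)_++e}+\ell\sqrt\eta\prec\theta s^{-13/12}+\sigma\theta/s .$$
This proves the claim for $\theta\le1/10$.

For $\theta>1/10$, (B.4) shows that the irregular points have $\omega$-mass at most $20s^{-5/4}$. It remains to bound the integral of $(\rho_0-\rho)_+$ over $[t,2]$ when $t<2$. By (B.2) and (B.4),
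$$\nu((t,\infty))\le k^{-1}\sum_gu_g^\top XX^\top u_g\lesssim1/s .$$
For $E\ge t$, the part of $\nu$ on $(-\infty,t]$ makes a nonpositive contribution to $\operatorname{Re}m_\nu$. Therefore
$$\int_t^2(\operatorname{Re}m_\nu)_+\,dE\lesssim\log(1/\eta)\,\nu((t,\infty))\prec1/s .\tag{B.9}$$
At every point, (B.5) gives $\rho\ge\rho_0-\sqrt{(\operatorname{Re}q)_+}$. By the Cauchy–Schwarz inequality, (A.14) and (B.9),
$$\int_t^2(\rho_0-\rho)_+\,dE\prec\big\{s^{-2/3}(s^{-2}+s^{-2/3-3/4})\big\}^{1/2}\prec s^{-25/24}.$$
This proves (B.8).

Consequently $2-t\asymp s^{-2/3}$, and each of the intervals $\pm[t,2]$ has $\omega$-mass $(1+o(1))/(2s)$. On them, $w=\pm1+o(1)$. In particular, $\alpha\sim1/s$.

*Step 4: the size of $\gamma$.* If $\theta>3/2$, then (A.14) gives $\operatorname{Re}m_\nu\ge1/(2\ell)$ on $[t,2]$. This contradicts (B.9), so this case cannot occur under (B.4).

If $1/10<\theta\le3/2$, then
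$$s\gamma\ge\frac{1-o(1)}2\Big\{\frac1{(|1-\theta|+o(1))^2}+\frac1{(1+\theta)^2}\Big\}-1-o(1).$$
The right side is bounded away from zero, which proves (B.3).

Finally, let $\theta\le1/10$. By (B.8), the points with $|E|>2$ or $\rho<\sqrt\eta$ have $\omega$-mass $\ll\theta/s$. At the other points, (B.5) and (B.6) give $2\operatorname{Re}w-E\ll\theta$ and $|w|^2-1\ll\theta$. Hence $\beta-\int E\,d\omega\ll\theta/s$. Both $\mathcal I$ and $\rho_0$ are symmetric, so (B.8) gives $\beta\ll\theta/s$.

Expanding $f=-\sum_{j\ge1}\theta^jw^{-j-1}$ gives
$$\gamma=\theta\beta+\theta^2\int\frac{3(\operatorname{Re}w)^2-\rho^2}{|w|^6}\,d\omega-\sum_{j\ge3}\theta^j\int\frac{\operatorname{Im}w^{-j-1}}\rho\,d\omega .$$
The middle term is $(3+o(1))\theta^2/s$. Since $|\operatorname{Im}w^{-j-1}|\le(j+1)|w|^{-j-2}\rho$, the last sum has absolute value at most $5\theta^3/s$. Thus $\gamma\ge2\theta^2/s$, and $\gamma\sim3\theta^2/s$ if $\theta\to0$. This proves (B.3) and the theorem. ∎

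## Appendix C: Stochastic Blockmodel

**Proof of Lemma 3.1.** The decomposition below resembles those used for relaxed $k$-means by Giraud and Verzelen (2019).

Consider a partition into at most $k$ clusters. Cluster $c$ has $n_c$ nodes, of which $n_{cg}$ lie in block $g$. With $\Pi'=\sum_c\mathbf 1_c\mathbf 1_c^\top/n_c$, its objective is $k-\langle XX^\top,\Pi'\rangle$. Put
$$\Delta=k-\langle\Pi,\Pi'\rangle=\sum_c\Delta_c,\qquad\Delta_c=\sum_{g\ne h}\frac{n_{cg}n_{ch}}{n_cs_g}.$$
Then $\Delta>0$ unless $\Pi'=\Pi$. Let $M=XX^\top-\alpha I-\gamma\Pi$ and $\epsilon=\|M\|_\star$. Since $\alpha\ge0$ and $\operatorname{tr}\Pi'\le k$, it suffices to show that $\langle M,\Pi'-\Pi\rangle\le40\epsilon\Delta$. With $Q=I-\Pi$, write
$$M=M\Pi+\Pi M-\Pi M\Pi+QMQ .$$

Let $F$ be $M\Pi$ or $\Pi M\Pi$. Its $i$th row has a constant value $F_{ih}$ on block $h$, and $|F_{ih}|\le\epsilon(s_{g(i)}s_h)^{-1/2}$. If $c(i)$ is the cluster of $i$, then
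$$|\langle F,\Pi'-\Pi\rangle|=\Big|\sum_i\sum_{h\ne g(i)}\frac{n_{c(i)h}}{n_{c(i)}}(F_{ih}-F_{ig(i)})\Big|\le2\epsilon\Delta,$$
because $2(s_gs_h)^{-1/2}\le s_g^{-1}+s_h^{-1}$. So the first three terms contribute at most $6\epsilon\Delta$.

The last term contributes $\sum_cx_c^\top Mx_c$, where $x_c=Q\mathbf 1_c/\sqrt{n_c}$. Direct calculation gives
$$\sum_c\|x_c\|^2\le\Delta,\qquad\|x_c\|\le1,\qquad\|x_c\|_1=2\sqrt{n_c}\,\|x_c\|^2 .$$
If $n_c\le2P$, then $\|x_c\|_1^2/P\le8\|x_c\|^2$. If $n_c>2P$, then $\|x_c\|_1^2/P\le4n_c/P\le8\Delta_c$. Hence $\sum_c\|x_c\|_1^2/P\le16\Delta$.

As in Candès, Romberg and Tao (2006), sort the coordinates of a vector $x$ by magnitude and cut them into groups of size $P$. The Euclidean norms of the pieces add up to at most $\|x\|+\|x\|_1/\sqrt P$. Any two pieces occupy at most $2P$ coordinates, so
$$|x^\top Mx|\le2\epsilon(\|x\|^2+\|x\|_1^2/P).$$
The last term therefore contributes at most $34\epsilon\Delta$. ∎

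**Proof of Proposition 3.1.** Put $\lambda=\lambda_k\le1$, $\epsilon=\sqrt{\ell/\delta}$ and
$$\kappa=\big(\epsilon+\epsilon^2\sqrt{P/s_{\min}}\big)/\lambda .$$
The hypotheses make $\kappa$ smaller than any prescribed constant. By (1.2), the circle $|z|=\lambda/2$ encloses exactly the eigenvalues of $L$ that are not selected. Thus
$$XX^\top-\Pi=\frac1{2\pi\mathrm i}\oint\{(L-z)^{-1}-(\mathscr L-z)^{-1}\}\,dz,$$
and $\|XX^\top-\Pi\|\lesssim\kappa$. Fix $u=u_g$ and put $y_0=(\mathscr L-z)^{-1}u$. By Lemma 3.1, it suffices to prove
$$\lambda\,|(L-z)^{-1}u-y_0|_\star\lesssim\kappa\tag{C.1}$$
for every $g$ and every $z$ in a polynomially fine grid of the circle.

Write $(L-z)^{-1}u=\hat D^{1/2}y$, where
$$y=(\mathscr L-z+\Xi)^{-1}b,\qquad b=\hat D^{1/2}u,\qquad\Xi=H-\mathscr L-z(\hat D-I).$$
A superscript $(i)$ means that row and column $i$ of $W$ are replaced by their means. Both $\Xi$ and $\Xi^{(i)}$ have norm $O(\epsilon)$, so both inverses have norm $O(1/\lambda)$.

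Let $a$ be column $i$ of $H-H^{(i)}$, so that $\|a\|\lesssim\epsilon$. Let $\Delta$ be diagonal, with entries $(W_{ij}-\mathbb EW_{ij})/\mathscr D_{jj}$, and put $s=s_{g(i)}$. We have $s\mathscr W_{ij}\le\mathscr D_{jj}$. For $x$ independent of row $i$, Bernstein's inequality therefore gives
$$\sqrt s\,(|a^\top x|+\|\Delta x\|)\lesssim\epsilon\|x\|+\epsilon^2\sqrt s\,\|x\|_{\max}.\tag{C.2}$$
With probability at least $1-n^{-3}$, this holds for $x=u$ and $x=y^{(i)}$, for all $i$, $g$ and grid points.

Put $\Upsilon=\lambda|y|_\star$ and $\Upsilon_i=\lambda\sqrt s\,\|y-y^{(i)}\|$. For both choices of $x$, the right side of (C.2) is $O(\kappa(1+\Upsilon+\Upsilon_i))$. Now
$$y-y^{(i)}=(\mathscr L-z+\Xi)^{-1}\{b-b^{(i)}-(\Xi-\Xi^{(i)})y^{(i)}\}.$$
The vector in braces has norm at most a constant times
$$\|\Delta u\|+\epsilon|u_i|+|a^\top y^{(i)}|+\|\Delta y^{(i)}\|+\epsilon|y_i^{(i)}| .$$
So $\Upsilon_i\lesssim\kappa(1+\Upsilon+\Upsilon_i)$, and hence $\Upsilon_i\lesssim\kappa(1+\Upsilon)$. Since
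$$|(\Xi y)_i|\lesssim|a^\top y^{(i)}|+\epsilon\|y-y^{(i)}\|+\epsilon|y_i|,$$
we obtain $|\Xi y|_\star\lesssim\kappa(1+\Upsilon)$.

A vector that is constant on blocks has $|\cdot|_\star\le\|\cdot\|$. For any $x$, the vector $(\mathscr L-z)^{-1}x+x/z$ is of this kind. Hence $\lambda|(\mathscr L-z)^{-1}x|_\star\lesssim|x|_\star+\|x\|$. Take $x=b-u-\Xi y$ to get
$$\lambda|y-y_0|_\star\lesssim\kappa(1+\Upsilon).$$
As $\lambda|y_0|_\star\le2$, it follows that $\Upsilon\lesssim1$. Together with $\|\hat D-I\|\lesssim\epsilon$, this proves (C.1). ∎

**Proof of Theorem 3.1.** If $\theta^2\ge C\ell$, apply Proposition 3.1. Its second condition holds because $P=s_{\min}$ and $\lambda_k\le1$. Otherwise the hypothesis gives $\ell^Cs\psi\le\theta^2<C\ell\le\ell^2$. Theorem 2.1 and Lemma 3.1 then apply. ∎
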